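# A short proof of a local convergence property of primal-dual methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Armand and Benoist on the primal-dual Newton method with the fraction to the boundary rule. The setting is a nonlinear program with Lipschitz second derivatives, near a solution where linear independence, second-order sufficiency and strict complementarity hold. The barrier parameter starts small and tends to zero at least linearly, with order less than two. The share of each nonnegative variable that a step must preserve is at most a fixed fraction of the ratio of successive barrier parameters. Then the iterates converge, the unit step is eventually taken, and the distance to the central trajectory is negligible compared with the barrier parameter. The proof rests on two scalar recurrences and treats all such sequences of barrier parameters at once.

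**Key words.** nonlinear programming, interior point methods, primal-dual methods, local convergence, fraction to the boundary rule

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be of class $C^2$. The problem under study is

$$\min f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge 0 .$$

With multipliers $y\in\mathbb R^m$ and $z\in\mathbb R^n$, put $w=(x,y,z)$, $v=(x,z)$ and $\ell(w)=f(x)+y^\top c(x)-z^\top x$. Put also

$$F(w)=\begin{pmatrix}\nabla_x\ell(w)\\ c(x)\\ XZe\end{pmatrix},\qquad \tilde e=\begin{pmatrix}0\\0\\e\end{pmatrix},$$

where $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^\top$. The Karush–Kuhn–Tucker points are the zeros of $F$ with $v\ge0$. Near such a point $w^*$, if it is nondegenerate, the solutions of

$$F(w)=\mu\tilde e \tag{1.1}$$

form a curve $w(\mu)$, the *central trajectory*.

The primal-dual method takes one damped Newton step on (1.1) for each term of a prescribed sequence of *barrier parameters* $\mu_k\downarrow0$. From $w_k$ with $v_k>0$, it computes the Newton iterate

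$$w_k^+=w_k-F'(w_k)^{-1}\big(F(w_k)-\mu_{k+1}\tilde e\big). \tag{1.2}$$

Given $\tau_k\in(0,1)$, the *fraction to the boundary* rule selects as $\alpha_k$ the largest $\alpha\in(0,1]$ for which

$$(1-\alpha)v_k+\alpha v_k^+\ge(1-\tau_k)v_k , \tag{1.3}$$

and the method moves to

$$w_{k+1}=(1-\alpha_k)w_k+\alpha_kw_k^+ . \tag{1.4}$$

Under the assumptions recalled in Section 2, Armand and Benoist [1, Theorem 2.5] proved that this method converges locally. When $\mu_{k+1}=\gamma\mu_k$ or $\mu_{k+1}=\beta\mu_k^{1+\sigma}$, with $\gamma,\sigma\in(0,1)$, they also proved that $\alpha_k=1$ eventually and that

$$w_k=w(\mu_k)+o(\mu_k).$$

Our aim is a simpler proof. With $\rho_k=\mu_{k+1}/\mu_k$, it has three steps.

1. A weighted maximum $u_k$ of $\|w_k-w^*\|$ and $\mu_k$ satisfies $u_{k+1}\le\max\{\rho_k,u_k\}\,u_k$. Convergence follows at once.
2. The exponent $\log u_k/\log\mu_k$ is at most one. For large $k$ it never decreases, and it grows by a fixed factor whenever $u_k>\rho_k$. This can happen only finitely often, so $u_k=O(\mu_k)$.
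3. The factor $b_k$ by which the unit step violates (1.3) eventually satisfies $b_{k+1}\le q\max\{1,b_k\}$ with $q<1$. Hence the violation stops.

In [1], convergence and rate are obtained from separate recurrences. The linear and superlinear cases then need separate arguments, the latter with two subsequence extractions and three inductions, one of them over a sequence of exponents. Steps 1 and 2 replace all of this. Step 3 replaces the componentwise estimates of upper limits in [1, Section 7]. It also allows any $\tau<1$ in condition (2.2) below, where [1] requires $\tau<\frac12$.

Earlier local analyses keep the iterates in a neighborhood of the central trajectory [5, 8] or tie $\mu_{k+1}$ to the residual $\|F(w_k)\|$ [6, 9]. The journal version [2] of [1] already treats general sequences of barrier parameters that converge at most superlinearly, and shows that tangency can fail at a quadratic rate. Inexact steps are studied in [3] and a globalized method in [4]. We therefore claim no priority for the statement. Our comparison of proofs is with the text of [1], since we had access only to the abstracts of [2, 3, 4].

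Several ingredients are borrowed. Lemma 3.1 is classical [7], and (3.1) is a standard Newton estimate. Bounding the step length through the linearized complementarity equations is the idea of [1, Lemma 4.1]; see also [6, 9]. Inequality (5.1) is a variant of [1, Lemma 6.1], with distances measured to $w^*$, and the error is already compared with $\rho_k$ in the appendix of [1]. As we recall it, the intermediate goal $\|w_k-w^*\|=O(\mu_k)$ also occurs in later work of Armand and coauthors. Our contribution is the argument in steps 1–3. No result of these papers is used without proof.

Section 2 states the theorem. Sections 3 and 4 describe a single iteration. Step 1 is carried out in Section 5, and steps 2 and 3 in Section 6.

## 2 Notation, assumptions and main result

Norms are Euclidean, $B(w,\delta)$ is an open ball, and vectors are compared component by component. The index $i\in\{1,\dots,n\}$ refers to components of $x$ or $z$, and $j\in\{1,\dots,2n\}$ to components of $v$. Subscripts and superscripts on $w$ carry over to $x$, $y$, $z$ and $v$.

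We fix a local solution $x^*$ with active set $\mathcal A=\{i:x_i^*=0\}$ and make the four assumptions of [1].

**Assumption 2.1** Near $x^*$, the functions $f$ and $c$ have Lipschitz continuous second derivatives.

**Assumption 2.2** The columns of $\nabla c(x^*)$, together with the coordinate vectors indexed by $\mathcal A$, are linearly independent.

There is then a unique $w^*=(x^*,y^*,z^*)$ with $F(w^*)=0$ and $v^*\ge0$.

**Assumption 2.3** The matrix $\nabla^2_{xx}\ell(w^*)$ is positive definite on the subspace $\{\xi:\nabla c(x^*)^\top\xi=0,\ \xi_i=0\text{ for }i\in\mathcal A\}$.

**Assumption 2.4** The number $a=\min_i(x_i^*+z_i^*)$ is positive.

The parameters of the method are required to satisfy, for all $k\ge0$,

$$\beta\mu_k^{1+\sigma}\le\mu_{k+1}\le\gamma\mu_k \tag{2.1}$$

and

$$0<1-\tau_k\le\tau\rho_k,\qquad\text{where }\rho_k=\mu_{k+1}/\mu_k, \tag{2.2}$$

with constants $\beta>0$ and $\gamma,\sigma,\tau\in(0,1)$.

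**Theorem 2.5** *Let Assumptions 2.1–2.4 hold. There are $\delta^*>0$ and $\mu^*>0$, depending only on the problem and on $\tau$, with the following property. Suppose that $\mu_0\in(0,\mu^*)$, that (2.1) and (2.2) hold, and that $w_0\in B(w^*,\delta^*)$ with $v_0>0$. Then:*

*(i) The method (1.2)–(1.4) is well defined, $w_k\in B(w^*,\delta^*)$ and $v_k>0$ for all $k$, and $w_k\to w^*$.*

*(ii) For all large $k$ we have $\alpha_k=1$, so that $w_{k+1}=w_k^+$. Moreover,*

$$w_k=w(\mu_k)+o(\mu_k)\qquad\text{and}\qquad \frac{\|w_k-w^*\|}{\mu_k}\to\|w'(0)\|>0 .$$

*Thus $\{w_k\}$ converges at the same rate as $\{\mu_k\}$.*

This contains [1, Theorem 2.5], in which $\tau<\frac12$ and part (ii) is restricted to the two equality cases of (2.1). The radii obtained for $\tau=\frac12$ serve for every smaller $\tau$.

## 3 Preliminary results

**Lemma 3.1** *The matrix $F'(w^*)$ is nonsingular. Near $\mu=0$, equation (1.1) defines a $C^1$ curve $w(\mu)$ with $w(0)=w^*$ and $w'(0)=F'(w^*)^{-1}\tilde e\ne0$. If $v_j^*=0$, then $v_j'(0)>0$.*

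*Proof.* A vector $(\xi,\eta,\zeta)$ in the kernel of $F'(w^*)$ satisfies

$$\nabla^2_{xx}\ell(w^*)\xi+\nabla c(x^*)\eta-\zeta=0,\qquad \nabla c(x^*)^\top\xi=0,\qquad z_i^*\xi_i+x_i^*\zeta_i=0\quad\text{for all } i.$$

By Assumption 2.4, $\xi_i=0$ for $i\in\mathcal A$ and $\zeta_i=0$ for $i\notin\mathcal A$. Multiplying the first equation by $\xi^\top$ and using Assumption 2.3 gives $\xi=0$. Assumption 2.2 then gives $\eta=0$ and $\zeta=0$.

The implicit function theorem provides the curve. The last block of $F'(w^*)w'(0)=\tilde e$ reads $z_i^*x_i'(0)+x_i^*z_i'(0)=1$, which proves the final claim. □

From now on we write $d_k=\|w_k-w^*\|$.

**Lemma 3.2** *There are $\delta>0$ and $C>0$, depending only on the problem, such that if $d_k<\delta$ and $v_k>0$, then $w_k^+$ is defined and*

$$\|w_k^+-w^*-\mu_{k+1}w'(0)\|\le C\,d_k(d_k+\mu_{k+1}), \tag{3.1}$$

$$v_k^+\ge-C(d_k+\mu_{k+1})\,v_k. \tag{3.2}$$

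*Proof.* By Assumption 2.1 and Lemma 3.1, we can choose $\delta\le a/2$ so that $F'$ and its inverse are bounded and Lipschitz on $B(w^*,\delta)$. Drop the index $k$ and write $\mu^+=\mu_{k+1}$. Since $F(w^*)=0$,

$$w^+-w^*-\mu^+w'(0)=F'(w)^{-1}\big(F(w^*)-F(w)-F'(w)(w^*-w)\big)+\mu^+\big(F'(w)^{-1}-F'(w^*)^{-1}\big)\tilde e .$$

The two terms are bounded by constant multiples of $d^2$ and $\mu^+d$. This proves (3.1). It also shows that $\varepsilon:=2\|w^+-w\|/a$ is at most a constant multiple of $d+\mu^+$.

The $i$-th complementarity equation of the Newton system, divided by $x_iz_i$, is

$$\frac{x_i^+}{x_i}+\frac{z_i^+}{z_i}=1+\frac{\mu^+}{x_iz_i}>1. \tag{3.3}$$

One of $x_i,z_i$ is at least $a/2$, so one of the two ratios on the left lies in $[1-\varepsilon,1+\varepsilon]$. Both ratios therefore exceed $-\varepsilon$. Enlarging $C$ gives (3.2). □

## 4 A bound on the step length

The step length depends only on $\tau_k$ and on

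$$r_k=\min_j\frac{(v_k^+)_j}{(v_k)_j}.$$

**Lemma 4.1** *Let $d_k<\delta$ and $v_k>0$. Then $\alpha_k$ is defined, and $\alpha_k=1$ if and only if $r_k\ge1-\tau_k$. Moreover,*

$$1-\alpha_k+\alpha_kr_k=\max\{r_k,\,1-\tau_k\}, \tag{4.1}$$

$$1-\alpha_k\le\tau\rho_k+C(d_k+\mu_{k+1}). \tag{4.2}$$

*Proof.* Dividing componentwise by $v_k$ turns (1.3) into $1-\alpha+\alpha r_k\ge1-\tau_k$. If $r_k\ge1-\tau_k$, then $\alpha_k=1$ and both formulas hold. Otherwise $\alpha_k=\tau_k/(1-r_k)\in(0,1)$ and $1-\alpha_k=1-\tau_k-\alpha_kr_k$. This is (4.1), and (4.2) follows from (2.2) and (3.2). □

## 5 Convergence of $\{w_k\}$

*Proof of Theorem 2.5 (i).* If $d_k<\delta$ and $v_k>0$, then (1.4), (3.1) and (4.2) give

$$d_{k+1}\le(1-\alpha_k)d_k+\|w_k^+-w^*\|\le\tau\rho_kd_k+M(d_k^2+\mu_{k+1}), \tag{5.1}$$

where $M=\max\{2C,\ 2C\delta+\|w'(0)\|\}$. Set

$$K=\max\Big\{1,\ \frac1\delta,\ \frac{2M}{1-\tau}\Big\},\qquad\delta^*=\frac1K,\qquad\mu^*=\frac1{K^2},\qquad u_k=\max\{Kd_k,\ K^2\mu_k\}.$$

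Then $u_k<1$ means exactly that $d_k<\delta^*$ and $\mu_k<\mu^*$. In particular $u_0<1$.

Suppose that $u_k<1$ and $v_k>0$. Then $w_{k+1}$ is defined, and $v_{k+1}>0$ by (1.3). We have $K^2\mu_{k+1}\le\rho_ku_k$, and so (5.1) gives

$$Kd_{k+1}\le\tau\rho_ku_k+\frac MK\,(u_k^2+\rho_ku_k).$$

Since $\tau+2M/K\le1$, these two inequalities yield

$$u_{k+1}\le\max\{\rho_k,u_k\}\,u_k. \tag{5.2}$$

By induction, $v_k>0$ and $u_k\le(\max\{\gamma,u_0\})^k\,u_0<1$ for all $k$. Hence the iterates stay in $B(w^*,\delta^*)$ and converge to $w^*$. □

## 6 Rate of convergence analysis

We keep the hypotheses of Theorem 2.5 and the notation of Section 5.

**Lemma 6.1** $d_k=O(\mu_k)$.

*Proof.* Since $0<\mu_k\le u_k<1$, we can write $u_k=\mu_k^{t_k}$ with $0<t_k\le1$. Fix $s\in(1+\sigma,2)$. By (2.1), $\mu_k^s\le\mu_{k+1}$ for all large $k$. For these $k$, inequality (5.2) leaves two cases.

- If $u_k\le\rho_k$, then $u_{k+1}\le\rho_k\mu_k^{t_k}\le(\rho_k\mu_k)^{t_k}=\mu_{k+1}^{t_k}$, so $t_{k+1}\ge t_k$.
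- If $u_k>\rho_k$, then $u_{k+1}\le\mu_k^{2t_k}\le\mu_{k+1}^{2t_k/s}$, so $t_{k+1}\ge(2/s)\,t_k$.

Because $2/s>1$ and $0<t_k\le1$, the second case occurs only finitely often. From then on (5.2) reads $u_{k+1}/\mu_{k+1}\le u_k/\mu_k$. Therefore $d_k\le u_k=O(\mu_k)$. □

*Proof of Theorem 2.5 (ii).* By Lemma 6.1, the right side of (3.1) is $O(\mu_k^2)$, which is $o(\mu_{k+1})$ by (2.1). Thus

$$w_k^+=w^*+\mu_{k+1}w'(0)+o(\mu_{k+1}). \tag{6.1}$$

By Lemma 3.1, each component $(v_k^+)_j$ is asymptotically equivalent either to $v_j^*>0$ or to $\mu_{k+1}v_j'(0)>0$. The ratio $(v_{k+1}^+)_j/(v_k^+)_j$ is then equivalent either to $1$ or to $\rho_{k+1}<1$. Fix $\theta\in(\tau,1)$. For all large $k$ we obtain

$$v_{k+1}^+\ge\theta\rho_{k+1}\,v_k^+>0. \tag{6.2}$$

In particular $r_k>0$, and we may put $b_k=(1-\tau_k)/r_k$. By Lemma 4.1, $\alpha_k=1$ if and only if $b_k\le1$. From $v_k\le v_k^+/r_k$, (1.4) and (4.1),

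$$v_{k+1}\le\frac{1-\alpha_k+\alpha_kr_k}{r_k}\,v_k^+=\max\{1,b_k\}\,v_k^+. \tag{6.3}$$

Dividing (6.2) by (6.3) componentwise gives $r_{k+1}\ge\theta\rho_{k+1}/\max\{1,b_k\}$. Since $1-\tau_{k+1}\le\tau\rho_{k+1}$, it follows that

$$b_{k+1}\le\frac\tau\theta\,\max\{1,b_k\}. \tag{6.4}$$

So $b_k$ decreases geometrically while it exceeds one, and once it is at most one it remains so. Hence $\alpha_k=1$ and $w_{k+1}=w_k^+$ for all large $k$. Now (6.1) becomes

$$w_k=w^*+\mu_kw'(0)+o(\mu_k)=w(\mu_k)+o(\mu_k),$$

and $d_k/\mu_k\to\|w'(0)\|>0$. □

## 7 Conclusion

The theorem of Armand and Benoist reduces to the recurrences (5.2) and (6.4). We close with two remarks on its hypotheses. Neither is needed for the proof.

*The bound $\tau<1$ is sharp.* Consider $\min\{x:x\ge0\}$, for which $w=(x,z)$ and $w(\mu)=(\mu,1)$. Take $1-\tau_k=\rho_k$ and $w_0=(2\mu_0,1)$. Then $z_k=1$, $x_k^+=\mu_{k+1}$ and $x_{k+1}=\max\{\mu_{k+1},\rho_kx_k\}$. Hence $x_k=2\mu_k$ and $\alpha_k<1$ for all $k$, so part (ii) fails for $\tau=1$.

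*Nothing is lost by our choice of radii.* The proof in [1] uses radii $\hat\delta<a$ and $\hat\mu$ such that $w_k^+$ is defined and

$$\|w_k^+-w^*\|\le\frac{d_k}2+\frac{\hat\delta\,\mu_{k+1}}{2\hat\mu}$$

whenever $d_k<\hat\delta$ and $\mu_{k+1}<\hat\mu$. Theorem 2.5 extends to any such radii by the argument of [1, Section 5]. The iterates stay in $B(w^*,\hat\delta)$ by convexity. Equation (3.3) gives $r_k\ge-R$ with $R=2\hat\delta/(a-\hat\delta)$, so $\alpha_k\ge\bar\alpha:=(1-\tau)/(1+R)$. Then $d_{k+1}\le(1-\bar\alpha/2)d_k+O(\mu_{k+1})$. Thus $d_k\to0$, and the theorem applies to a tail of the sequence.
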